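\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\PP{\mathcal{P}}
\def\BB{\mathcal{B}}
\def\uu{\mathfrak u}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Age of information in small-buffer systems:\\
dynamic preemption and the value of knowing future arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a status-update system that holds at most $m$ messages. Service times
are i.i.d., independent of the arrivals, and unknown until service is complete.
We compare the least mean Age of Information (AoI) of a causal policy with the
least mean AoI attainable when all arrival times are known in advance. For fixed
$m$, we determine the order of the worst ratio over all service-time
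distributions with traffic intensity at most $\rho$. It is $1$ for Poisson
arrivals, $\sqrt{\log\rho/\log\log\rho}$ for renewal arrivals, and
$\log\rho/\log\log\rho$ for general stationary arrivals. The upper bounds are
attained by bufferless policies that preempt according to the elapsed service
time; in the last case the preemption threshold is redrawn at random, at
intervals proportional to the current AoI. The lower bounds hold for every causal
policy, even one that knows the law of the arrivals and can resume interrupted
services. For mixtures of $k$ point masses or unimodal densities, the worst ratio
over stationary arrivals of any intensity is of order $k$.
\end{abstract}

\section{Introduction}

A source sends time-stamped messages to a monitor through a server. The age of
information (AoI) at time $t$ is $\alpha(t)=t-A(t)$, where $A(t)$ is the latest
arrival time among the messages delivered by time $t$; see \cite{Yates21} for a
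survey. A new message makes its predecessors less useful, so the systems proposed
for keeping AoI low hold few messages and often abandon a service in progress.

Kesidis, Konstantopoulos and Zazanis \cite{KKZ} introduced the two-cell system
$\PP_{2,\theta}$, in which an arrival preempts the message in service if the
latter has been served for at most $\theta$ units of time. For Poisson arrivals
and a mixture of deterministic and exponential service times, they found
numerically that it can beat the static push-out and blocking systems $\PP_1$,
$\PP_2$ and $\BB_1$. They also suggested the reversed rule, which preempts only
after $\theta$ units of service. They asked which policies minimize AoI in a given
model, and they singled out non-renewal models for further study.

For Poisson arrivals, preemption rules based on elapsed service have since been
analyzed in \cite{Akar26,Moltafet26}, and optimality equations for the bufferless
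system were derived in \cite{Li26}. When messages are generated at will, a fixed
threshold minimizes the mean peak AoI \cite{Champati20}. For arbitrary arrivals,
the standard of comparison has been a policy that knows the arrival times in
advance. Bedewy, Sun and Shroff \cite{BSS} showed that always preempting is
optimal by this standard if service times are exponential, and that a
non-preemptive policy is within an additive constant if they are
new-better-than-used. Saurav and Vaze \cite{SV} obtained a constant ratio when
service times are arbitrary but are revealed on arrival. These results suggest
that a simple small-buffer policy might be within a constant factor of this
standard for every service-time distribution.

In this paper we show that this is false, and we find the exact order of the loss
for a fixed buffer size. With $\rho$ a bound on the traffic intensity and
$L=\log\rho/\log\log\rho$, the results for mean AoI are as follows.
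\begin{center}
\begin{tabular}{lcl}
arrivals & order of the worst ratio & an arrival preempts if the elapsed service\\
\hline
Poisson & $1$ & has reached a fixed threshold\\
renewal & $\sqrt L$ & lies in a fixed set\\
stationary & $L$ & has reached a randomly redrawn threshold
\end{tabular}
\end{center}
The first line is easy and is included for comparison. The policy in the last line
is a randomized, bufferless form of the reversed rule of \cite{KKZ}. It uses
nothing about the law of the arrivals except the bound $\rho$. Yet no causal policy
with a fixed number of cells has a worst-case ratio of smaller order, even if it
is designed for the given law. The loss can also be measured by the number of
modes of the service-time distribution. In particular, it is bounded for gamma,
Weibull, lognormal and Pareto service times, and for the mixture used in
\cite{KKZ}.

These statements are prophet inequalities in the sense of \cite{KS}. The closest
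lower bound that we know is due to Canetti and Irani \cite{CI}. They used jobs on
many scales to show that randomized preemptive interval scheduling has competitive
ratio $\Omega(\sqrt{\log D/\log\log D})$, where $D$ measures the spread of the job
parameters. We also use many scales. Their adversary, however, gives each job its
own length and value, whereas our messages are statistically identical and only
the arrival times can be chosen. Drawing a scale at random is the
``classify and randomly select'' method of \cite{ABFR}. Choosing a cutoff by its
success probability per unit of time goes back to \cite{LSZ}.

Section 2 defines the system, states the theorems and gives two preliminary
lemmas. Sections 3 and 4 prove the upper bounds for stationary and for renewal
arrivals. Section 5 proves the lower bounds, and Section 6 concludes.

\section{System Definition and Preliminaries}

Messages arrive at the points $T_n$ of a simple, a.s.\ nonempty, stationary point
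process with rate $\lambda\in(0,\infty)$. We call $[T_n,T_{n+1})$ \emph{gap} $n$.
The service times $\sigma_n>0$ are i.i.d.\ and independent of the arrivals, with
distribution function $G$ and mean $1/\mu<\infty$. The traffic intensity is
$\lambda/\mu$. The system starts empty at time $0$, with $\alpha(0)=1$.

A \emph{policy with $m$ cells} keeps each message during a possibly empty interval
$[T_n,T_n')$, with at most $m$ messages present at any time. It serves each
message present at a rate in $[0,1]$. Message $n$ is delivered when it has
received $\sigma_n$ units of service, and a discarded message is lost for good.
A completion takes precedence over any other event at the same instant. This
definition covers $\PP_{2,\theta}$ and the usual push-out and blocking systems. It
also allows idling, resumption, processor sharing and even $m$ parallel servers.

Policies may be randomized and may depend on $G$ and on the law of the arrivals.
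They learn about service times only by observing completions. A policy is
\emph{causal} if its decisions up to and including time $t$ use only the arrivals
up to and including $t$. An \emph{offline} policy may use all the arrival times.
The mean AoI of a policy is
\[
\bar\alpha=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\alpha(t)\,dt .
\]
Let $C_m$ and $O_m$ be its infima over causal and over offline policies with $m$
cells, so that $C_m\ge O_m$. We consider only models with $O_m<\infty$.

Throughout, $\rho\ge16$, $L=\log\rho/\log\log\rho$, and $c$ denotes an absolute
constant that may change from line to line.

\begin{theorem}\label{thm:main}
The supremum of $C_m/O_m$, over all $G$ and all arrival processes of a given class
with $\lambda/\mu\le\rho$, lies
\begin{enumerate}
\item[(a)] between $1$ and $cm$ for Poisson processes;
\item[(b)] between $\sqrt L/(cm)$ and $cm\sqrt L$ for stationary renewal processes;
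\item[(c)] between $L/(cm)$ and $cmL$ for stationary processes.
\end{enumerate}
\end{theorem}

Call $G$ \emph{single-peaked}, with peak $\theta^*\ge0$, if $G(x)/x$ is
nondecreasing for $0<x\le\theta^*$ and nonincreasing for $x\ge\theta^*$. Point
masses are single-peaked. So are distributions with a unimodal density, because
$G$ is then convex up to the mode and concave after it.

\begin{theorem}\label{thm:modes}
The supremum of $C_m/O_m$, over all mixtures $G$ of $k$ single-peaked distributions
and all stationary arrival processes, lies between $k/(cm)$ and $cmk$. The lower
bound holds already for mixtures of $k$ point masses.
\end{theorem}

All the policies that we construct, causal or offline, use one cell. The theorems
therefore remain true if both infima are restricted to single-server policies, or
further to those that discard preempted messages, as in \cite{KKZ}.

If $\beta(t)$ is the time since the last arrival, then
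$\alpha(t)\ge\beta(t)\wedge t$ and $\P(\beta(t)<x)\le\lambda x$. Hence
\begin{equation}\label{eq:trivial}
O_m\ge\E\beta(0)\ge\frac1{2\lambda}.
\end{equation}

Fix a policy and a \emph{window} $(t-\nu,t]$ with $0<\nu\le t$. The \emph{dry run}
is the run of the policy in which the messages arriving in the window never
complete, all other inputs being unchanged. For such a message $n$, let
$[T_n,T_n+x_n)$ be the part before $t$ of its stay in the dry run. We call $G(x_n)$
its \emph{reward}, and we say that it \emph{covers} the gaps that begin in
$[T_n,T_n+x_n)$. We shall use three facts repeatedly.
\begin{itemize}
\item The gaps covered by message $n$ are consecutive, begin in the window, and
have total length at least $x_n$.
\item Each gap is covered by at most $m$ messages.
\item If the policy is causal, whether a message covers a gap is decided by the
time that gap begins.
\end{itemize}

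\begin{lemma}\label{lem:dry}
For every policy and every fixed sequence of arrival times,
\[
\P(\alpha(t)<\nu)\le\E\sum_{n:\,T_n\in(t-\nu,t]}G(x_n).
\]
The same inequality therefore holds for random arrival times.
\end{lemma}
\begin{proof}
Condition on the randomization of the policy and on the service times of the
messages that arrive before the window. The $x_n$ are then constants. The event
$\alpha(t)<\nu$ requires a message of the window to be delivered by time $t$. The
true run agrees with the dry run until the first such delivery, so
$\sigma_n\le x_n$ for some $n$. Now apply the union bound.
\end{proof}

\begin{lemma}\label{lem:frames}
Suppose that, after an initial delay of finite mean, time is divided into frames
with lengths $Y_i$ and labels $\xi_i\in\{0,1\}$. Let the pairs $(Y_i,\xi_i)$ be
i.i.d.\ and independent of the delay, with $\E Y^2<\infty$ and $p=\P(\xi=1)>0$.
If each frame with label $1$ contains the arrival of a message that is delivered by
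the end of that frame, then
\[
\bar\alpha\le\frac{2\,\E Y}{p}+\frac{\E Y^2}{2\,\E Y}.
\]
\end{lemma}
\begin{proof}
The ends of the frames with label $1$ divide time into cycles with i.i.d.\ lengths
$W_i$. We have $\E W=\E Y/p$ and $\E W^2<\infty$. In distribution,
$W=Y+(1-\xi)W'$ with $W'$ an independent copy of $W$, so
$p\,\E W^2\le\E Y^2+2\,\E Y\,\E W$. The integral of $\alpha$ over cycle $i+1$ is at
most $W_iW_{i+1}+W_{i+1}^2/2$. The delay and the first cycle contribute $o(T)$ to
$\E\int_0^T\alpha$. Summing over the cycles that begin before $T$ and using the
elementary renewal theorem gives $\bar\alpha\le\E W+\E W^2/(2\,\E W)$, and the claim
follows.
\end{proof}

Finally, let $\uu(t)$ be the service received so far by the message in service.
For a Borel set $B$, we write $\PP[B]$ for the following one-cell policy. An
arrival at an idle server is admitted. An arrival at a busy server preempts if
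$\uu(t)\in B$, and is dropped otherwise. We call $\PP[[\theta,\infty)]$ the
\emph{threshold policy} with threshold $\theta$. Threshold $0$ gives $\PP_1$.

\section{Dynamic Preemption under Stationary Arrivals}

\begin{proposition}\label{prop:stat}
{\rm(i)} There is a causal one-cell policy, depending only on $G$, $m$ and $\rho$,
with $\bar\alpha\le cmL\,O_m$ for every stationary arrival process with
$\lambda/\mu\le\rho$.

{\rm(ii)} If $G=\sum_{j=1}^kw_jG_j$ is a mixture of single-peaked distributions,
there is a causal one-cell policy, depending only on this mixture and on $m$, with
$\bar\alpha\le cmk\,O_m$ for every stationary arrival process.
\end{proposition}

The construction uses numbers $K,R,\delta$ and, for each $\ell>0$, thresholds
$\theta_1(\ell),\dots,\theta_K(\ell)\in[0,\ell]$.
\begin{itemize}
\item In case (i), put $R=1+\sqrt{\log\rho}$, $\delta=\rho^{-2}$ and
$K=\lceil\log(1/\delta)/\log R\rceil$, so that $2K+R\le cL$. Let $\theta_j(\ell)$ be
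the least maximizer of $G(x)/x$ on $\{x\le\ell:G(x)\ge R^{-j}\}$, or $0$ if this set
is empty. The maximum exists because the set is a compact subset of $(0,\ell]$ and
$G$ is upper semicontinuous.
\item In case (ii), put $R=1$, $\delta=0$, $K=k$ and
$\theta_j(\ell)=\theta_j^*\wedge\ell$, where $\theta_j^*$ is the peak of $G_j$.
\end{itemize}
In both cases let $M=40m(2K+R)$.

\medskip\noindent\textbf{The policy.}
Time is divided into rounds. A round that begins at time $t$ has length
$2\ell=\alpha(t)/M$. At its beginning the server is emptied and a threshold is
drawn: $\theta_j(\ell)$ with probability $2/(2K+R)$ for each $j$, and $0$ with
probability $R/(2K+R)$. The corresponding threshold policy is applied to the
arrivals in $(t,t+\ell]$. Arrivals in the second half of the round are dropped.

\medskip
Rounds do not accumulate, because $\alpha$ is positive and increases between
deliveries, of which there are finitely many in bounded time.

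Fix the arrival times and consider one round. Let $t_1<\dots<t_n$ be the arrivals
in $(t,t+\ell]$. Put $z_i=t_{i+1}-t_i$ for $i<n$ and $z_n=\ell$; in this section the
last gap is taken to be $[t_n,t_n+\ell)$. Consider the messages admitted under
threshold $\theta$ when none completes. Allot to each the time until the next
admission, and allot $\ell$ to the last. Let $V(\theta)$ be the sum of the values of
$G$ at the allotted times, and put
\[
V=2\sum_{j=1}^KV(\theta_j(\ell))+R\,V(0).
\]

\begin{lemma}\label{lem:cover}
In the dry run of any policy with $m$ cells, for any window $(t,t+s]$ with
$s\le\ell$, the total reward is at most $\delta n+mV$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:short}
V(0)=\sum_iG(z_i),\qquad
\frac{G(\theta)}{\theta}\sum_{i:\,z_i<\theta}z_i\le2V(\theta)\quad(0<\theta\le\ell).
\end{equation}
The equality is the definition. Under threshold $\theta$, every $t_i$ lies in
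$[t',t'+\theta)$ for some admission time $t'$, so every gap shorter than $\theta$
lies in some $[t',t'+2\theta)$. Each admission contributes at least $G(\theta)$ to
$V(\theta)$. This proves the inequality. Below we write $\theta_j=\theta_j(\ell)$.

\emph{Case (i).} Rewards below $R^{-K}$ total at most $\delta n$. Give every other
message a class $j\in\{1,\dots,K\}$ such that its reward lies in
$[R^{-j},R^{1-j}]$. If a message of class $j$ covers a gap of length
$z\ge\theta_j$, its reward is at most $R\,G(z)$. All such messages, over all
classes, contribute at most $mR\,V(0)$. The remaining messages of class $j$ cover
only gaps shorter than $\theta_j$, so their stays total at most
$m\sum_{z_i<\theta_j}z_i$. By the choice of $\theta_j$, a stay of length $x$ in class
$j$ has reward at most $xG(\theta_j)/\theta_j$. By \eqref{eq:short}, these messages
contribute at most $2mV(\theta_j)$.

\emph{Case (ii).} On $[0,\ell]$ define $\varphi_j(x)=xG_j(\theta_j)/\theta_j$ for
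$x<\theta_j$ and $\varphi_j(x)=G_j(x)$ for $x\ge\theta_j$. Then $\varphi_j\ge G_j$ and
$\varphi_j$ is nondecreasing. Also $\varphi_j(x)/x$ is nonincreasing, so $\varphi_j$
is subadditive. Cutting each stay at the arrival times shows that the sum of $G_j$
over the stays is at most $m\sum_i\varphi_j(z_i)$. Since $w_jG_j\le G$,
\eqref{eq:short} gives
\[
w_j\sum_i\varphi_j(z_i)\le2V(\theta_j)+w_j\sum_iG_j(z_i).
\]
Now sum over $j$.
\end{proof}

Fix an offline policy $\pi$ with $m$ cells. Let $f(u)$ be its expected AoI at time
$u$, given the arrival times.

\begin{lemma}\label{lem:round}
Given the arrival times and the history before a round, either the round delivers
a message with probability at least $5/M$, or
\begin{equation}\label{eq:bad}
\ell^2\le4\int_t^{t+\ell}f(u)\,du+\frac{16\,\delta n}{\mu^2}.
\end{equation}
\end{lemma}
\begin{proof}
Under threshold $\theta$, the round delivers a message with probability at least
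$1-e^{-V(\theta)}\ge(V(\theta)\wedge1)/2$. Averaging over $\theta$ gives at least
$(V\wedge1)/(2(2K+R))$, which is at least $5/M$ if $V\ge1/(4m)$.

Suppose then that $V<1/(4m)$. If $\delta n\le1/4$, Lemmas \ref{lem:dry} and
\ref{lem:cover} show that, for $0<s\le\ell$, the AoI of $\pi$ at time $t+s$ is at least
$s$ with probability at least $1/2$. So $f(t+s)\ge s/2$, and \eqref{eq:bad} holds.
If $\delta n>1/4$, then $n\ge1$ and $G(\ell)\le V(0)<1/4$. Since $G(2/\mu)\ge1/2$ by
Markov's inequality, we get $\ell^2<4/\mu^2<16\,\delta n/\mu^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
Let a round begin with AoI $a$ and end with AoI $a'$, and let $p$ be its conditional
probability of a delivery. The integral of $\alpha$ over the round is at most
$2a^2/M$. We always have $a'\le a(1+1/M)$, and $a'\le a/M$ if there is a delivery.
Given the arrival times and the earlier history, it follows that
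\[
\E\Big[\int_{\text{round}}\alpha+a'^2-a^2\Big]\le\Big(\frac5M-p\Big)a^2 .
\]
In the first case of Lemma \ref{lem:round}, the right side is at most $0$. In the
second it is at most $5a^2/M=20M\ell^2$, and \eqref{eq:bad} applies.

Sum over those of the first $r$ rounds that begin before $T$; they all end before
$2T+1$. Let $r\to\infty$ and average over the arrival times to obtain
\[
\E\int_0^T\alpha\le1+80M\Big(\E\int_0^{2T+1}f+\frac{4\delta\lambda}{\mu^2}(2T+1)\Big).
\]
In case (i), $4\delta\lambda/\mu^2\le4/\lambda\le8\,O_m$ by \eqref{eq:trivial}. In case
(ii) this term vanishes. Divide by $T$, let $T\to\infty$ and take the infimum over
$\pi$. This gives $\bar\alpha\le cM\,O_m$.
\end{proof}

\section{Dynamic Preemption under Renewal Arrivals}

In this section the gap lengths are i.i.d.\ copies of $\tau$, and $S_n$ is the sum
of $n$ of them. Put $a=O_m$. By \eqref{eq:trivial}, $\E\tau^2/(2\,\E\tau)\le a$.

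\begin{proposition}\label{prop:ren}
For renewal arrivals with $\lambda/\mu\le\rho$, some policy $\PP[B]$ has
$\bar\alpha\le cm\sqrt L\,O_m$. For Poisson arrivals, some threshold policy has
$\bar\alpha\le(16m+21)\,O_m$.
\end{proposition}

The proof reduces the problem to optimal stopping of the random walk $S_n$.

\begin{lemma}\label{lem:PB}
Let $B\supset[\nu,\infty)$, $N=\min\{n\ge1:S_n\in B\}$ and $p=\E G(S_N)>0$. Then
$\PP[B]$ has
\[
\bar\alpha\le\frac2p\,\min\Big\{\frac{\E N}{\lambda},\,2(\nu+a)\Big\}+\nu+a .
\]
\end{lemma}
\begin{proof}
Take as frames the intervals between admissions. A frame consists of
$N'=N\wedge\min\{n:S_n\ge\sigma\}$ gaps, and its message is delivered with
probability $p$. Its length satisfies $Y\le\nu+\tau_{N'}$, so
$Y^2\le2\nu Y+\tau_{N'}^2$. By Wald's identity, $\E Y=\E N'/\lambda\le\E N/\lambda$ and
$\E\tau_{N'}^2\le\E N'\,\E\tau^2\le2a\,\E Y$. Hence
$\E Y\le\E Y^2/\E Y\le2(\nu+a)$. Apply Lemma \ref{lem:frames}.
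\end{proof}

From now on let $\nu=4a$ and $F(x)=G(x\wedge\nu)$. Some offline policy with $m$ cells
has $\E\alpha(t)\le2a$ at some time $t\ge\nu$. By Markov's inequality and Lemma
\ref{lem:dry}, its dry run for $(t-\nu,t]$ satisfies
\begin{equation}\label{eq:half}
\E\sum_nF(x_n)\ge\frac12 .
\end{equation}
The best causal reward per arrival is
\[
g=\sup_N\frac{\E F(S_N)}{\E N}\in(0,1],
\]
where $N$ ranges over the stopping times $N\ge1$ of finite mean. For the first
passage time $N$ of a level $s>0$, Wald's identity gives
$\E N\,\E(\tau\wedge s)\le2s$. Using this $N$, and also $N=1$, we get
\begin{equation}\label{eq:g}
F(s)\,\frac{\E(\tau\wedge s)}{s}\le2g,\qquad\E F(\tau)\le g .
\end{equation}

\begin{lemma}\label{lem:prophet}
Let $\delta=1/(16\rho)$. In the dry run above, the rewards larger than $\delta$ have
expected total at most $cm\lambda\nu g\sqrt L$.
\end{lemma}
\begin{proof}
Each message will charge its reward to gaps that it covers. We bound what one
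message can charge to a given gap by a function of the sequence of gap lengths seen
from that gap. At most $m$ messages cover the gap. By Campbell's formula, it
therefore suffices to show that this function has mean at most $cg\sqrt L$ when the
two-sided sequence of lengths is i.i.d.

Put $\Gamma=4\sqrt L$. For the integers $i\ge0$ with $\delta/2<2^{-i}\le F(\nu)$, of
which there are at most $c\log\rho$, define
\[
v_i=2^{-i},\qquad s_i=\min\{x:F(x)\ge v_i\},\qquad
n_i=\lfloor2v_i/(\Gamma g)\rfloor .
\]
Consider a message with reward $v>\delta$ that covers $r$ gaps, the longest of which
has length $z$.

\emph{Case 1: $v\le\Gamma gr$ or $v\le\Gamma F(z)$.} Charge $\Gamma g$ to every covered
gap, and a further $\Gamma F(z)$ to the longest. By \eqref{eq:g}, the mean charge to
a gap is at most $2\Gamma g$.

Otherwise choose $i$ with $v_i\le v<2v_i$. Then $r\le n_i$, and the covered gaps have
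total length at least $s_i$.

\emph{Case 2: $z<s_i/4$.} Charge $2v_iy/s_i$ to each covered gap, where $y$ is its
length. Given a gap, consider its $n_i$ neighbors on each side, and let $X_i$ be the
total length of those shorter than $s_i/4$. A gap that is charged has
$X_i\ge3s_i/4$. By Markov's inequality and \eqref{eq:g},
\[
\P(X_i\ge s_i/4)\le8n_i\,\frac{\E(\tau\wedge s_i)}{s_i}\le\frac{32}{\Gamma}.
\]
The first partial sum of $X_i$ to reach $s_i/4$ is below $s_i/2$. For $X_i$ to reach
$3s_i/4$, the remaining terms must contribute another $s_i/4$. Hence
$\P(X_i\ge3s_i/4)\le(32/\Gamma)^2$. Since $X_i$ is independent of the length of the
gap itself, the mean charge is at most
\[
\sum_i2v_i\,\frac{\E(\tau\wedge s_i)}{s_i}\Big(\frac{32}{\Gamma}\Big)^2
\le\frac{cg\log\rho}{\Gamma^2}\le cg\log\log\rho\le cg\sqrt L .
\]

\emph{Case 3: $z\ge s_i/4$.} Charge $2v_i$ to the longest gap. Here
$F(4z)\ge v_i>v/2$, so
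\begin{equation}\label{eq:steep}
F(4z)>\tfrac12\max\{\Gamma F(z),\delta\}.
\end{equation}
Call a length $z$ \emph{steep} if it satisfies \eqref{eq:steep}. The longest gap and
its $2n_i$ neighbors have total length at least $s_i$. Put
$q_i(z)=\P(z+S_{2n_i}\ge s_i)$. The conditional mean charge to a gap of length $z$ is
then at most
\begin{equation}\label{eq:charge}
\mathbf 1\{z\text{ steep}\}\sum_{i:\,v_i\le F(4z)}2v_i\,q_i(z).
\end{equation}

First take the terms with $q_i(z)\ge8/\Gamma$. Let $w(z)$ be the largest $v_i$ among
them, or $0$ if there are none. These terms sum to at most $4w(z)$. Consider the
stopping time that observes the first gap length $z$ and then takes $2n_i$ more
steps, where $v_i=w(z)$; it stops at once if $w(z)=0$. The definition of $g$ gives
\[
\frac8\Gamma\,\E w(\tau)\le\E F(S_N)\le g\,\E N\le g+\frac4\Gamma\,\E w(\tau).
\]
So these terms have mean at most $4\,\E w(\tau)\le\Gamma g$.

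The other terms of \eqref{eq:charge} sum to at most
$(32/\Gamma)F(4z)\mathbf 1\{z\text{ steep}\}$. For every integer $h$, applying
\eqref{eq:g} with $s=2^{h+3}$ gives
\[
\E\big[F(4\tau);\,2^h\le\tau<2^{h+1}\big]\le F(s)\,\P(\tau\ge s/8)\le16g .
\]
It remains to count the intervals $[2^h,2^{h+1})$ that contain a steep point. If
steep points $z<z'$ lie in intervals whose indices differ by at least $3$, then
$z'\ge4z$, and so $F(4z')>(\Gamma/2)F(4z)$. All these values of $F$ lie in
$(\delta/2,1]$. The number of intervals is therefore at most
\[
3\Big(1+\frac{\log(2/\delta)}{\log(\Gamma/2)}\Big)\le cL .
\]
The remaining terms thus have mean at most $cgL/\Gamma\le cg\sqrt L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ren}]
If $a\ge1/\mu$, use the threshold $2/\mu\le\nu$. Then $p\ge1/2$ in Lemma \ref{lem:PB},
and $\bar\alpha\le9(\nu+a)=45a$.

Otherwise $\lambda\nu<4\rho$, so the rewards not exceeding $\delta=1/(16\rho)$ have
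expected total at most $1/4$. By \eqref{eq:half} and Lemma \ref{lem:prophet},
\[
\frac1{\lambda g}\le cm\sqrt L\,a .
\]
We use a standard fact on optimal stopping \cite{CRS}. For a Markov chain with a
bounded Borel payoff and a constant positive cost per step, it is optimal to stop
on first entering the set where the payoff equals the value function. Apply this
to $S_n$, $n\ge1$, with payoff $F$ and cost $g/2$, and let $B$ be that set. It
contains $[\nu,\infty)$, where $F$ is maximal. The optimal value is positive by the
definition of $g$, so the entrance time $N$ has $\E F(S_N)\ge(g/2)\,\E N$. Lemma
\ref{lem:PB} now gives $\bar\alpha\le4/(\lambda g)+5a\le cm\sqrt L\,a$.

For Poisson arrivals, let $\theta$ maximize $G(x)/(1+\lambda x)$ on $[0,\nu]$, and let
$g_0$ be the maximum. Since $\sum_nx_n\le m\nu$, \eqref{eq:half} gives
$1/2\le g_0(m+1)\lambda\nu$. For $B=[\theta,\infty)$ we have $\E N=1+\lambda\theta$ and
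$p\ge G(\theta)$. By Lemma \ref{lem:PB},
$\bar\alpha\le2/(\lambda g_0)+5a\le(16m+21)a$.
\end{proof}

\section{Lower Bounds for All Causal Policies}

In both examples below, $G$ has atoms on $k$ widely separated scales. On each scale,
a message reaches the atom if it is kept through two particular gaps. An offline
policy sees where this can be done cheaply, and it profits from all the scales
together. A causal policy must tie up a cell before it knows whether the second gap
will come.

\begin{proposition}\label{prop:lowstat}
For each $k\ge2$ there are a distribution $G$ supported on $k+1$ points, a stationary
ergodic arrival process with $\lambda/\mu\le3k(4k^2)^k$, and a number $\Delta>0$ such
that $O_1\le25\Delta$, while every causal policy with $m$ cells has
\begin{equation}\label{eq:lowstat}
\P(\alpha(t)<\nu)\le\frac{m\nu}{k\Delta},\qquad0<\nu\le t .
\end{equation}
In particular, $C_m\ge k\,O_1/(50m)$.
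\end{proposition}

Put $J=4k^2$ and $q=1/(2k)$. Starting from $\Lambda_0=0$, define for $1\le j\le k$
\[
D_j=J(\Lambda_{j-1}+1)+1,\qquad s_j=2^JD_j,\qquad\Lambda_j=(J+1)s_j .
\]
We build random strings of gaps recursively. A $0$-block is empty. A
\emph{$j$-block} consists of $J$ consecutive \emph{$j$-triples}, the $i$th of which has
three parts:
\begin{enumerate}
\item an opening gap of length $2^{J-i}D_j$;
\item a $(j-1)$-block;
\item a closing gap, of length $s_j-2^{J-i}D_j$ if the triple is \emph{marked}, and of
length $1$ otherwise.
\end{enumerate}
All triples are marked independently with probability $q$. The opening and closing
gaps of a $j$-triple have \emph{level} $j$. A marked $j$-triple has length at least
$s_j$. The opening gaps are made to decrease in order to obtain the following
converse.

\begin{lemma}\label{lem:block}
A $j$-block, $j\ge1$, has length less than $\Lambda_j$. If consecutive gaps inside a
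$j$-block have total length at least $s_j$, they include a whole marked $j$-triple.
\end{lemma}
\begin{proof}
By induction, the $(j-1)$-blocks and the closing gaps of the unmarked $j$-triples have
total length less than $D_j$. The opening gaps of level $j$ total $(2^J-1)D_j$. So the
block without the closing gaps of its marked $j$-triples has length less than $s_j$.
This gives the first claim.

It also shows that a string of length at least $s_j$ contains the closing gap of a
marked $j$-triple. Let the $i$th triple be the last such. If the string missed the
opening gap of this triple, its length would be less than
\[
(s_j-2^{J-i}D_j)+\sum_{i<i'\le J}2^{J-i'}D_j+D_j=s_j. \qedhere
\]
\end{proof}

A \emph{frame} is a $k$-block followed by one gap, of level $k+1$, that brings its
length to $\Delta=2\Lambda_k$. Concatenate independent frames and shift them by an
independent uniform variable on $[0,\Delta)$. The endpoints of the gaps form a
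stationary ergodic arrival process.

A $j$-triple has $u_j=2(J^j-1)/(J-1)$ gaps. A frame has $N=Ju_k+1\le3J^k$ gaps, so
$\lambda=N/\Delta$. The number of $j$-triples in a frame is $J^{k-j+1}$, and
\begin{equation}\label{eq:count}
\tfrac23N\le J^{k-j+1}u_j\le N .
\end{equation}
Put $s_{k+1}=k\Delta$ and
\[
G(x)=\begin{cases}
0,&x<s_1,\\
u_j/N,&s_j\le x<s_{j+1},\quad1\le j\le k,\\
1,&x\ge s_{k+1}.
\end{cases}
\]
Then $\lambda/\mu\le\lambda s_{k+1}=kN\le3k(4k^2)^k$.

\begin{proof}[Proof of Proposition \ref{prop:lowstat}]
\emph{An offline policy.} The last gap of a frame is longer than every gap of lower
level, so the frames and the marks can be read from the arrival times. Select the
marked triples that lie in no marked triple of higher level. They are disjoint.
During each of them, serve the message that arrives at its beginning.

Let $Z$ be the sum of $u_j/N$ over the selected triples of a frame, $j$ being the
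level of the triple. Then $Z\le1$, and \eqref{eq:count} gives
$\E Z\ge\frac23kq(1-q)^k\ge\frac16$. The frame has a delivery with probability at
least $\E(1-e^{-Z})\ge\E Z/2\ge1/12$. Lemma \ref{lem:frames} gives $O_1\le25\Delta$.

\emph{Causal policies.} We may assume $\nu\le s_{k+1}$, since otherwise
\eqref{eq:lowstat} is trivial. In the dry run, a message $n$ with positive reward then
has $s_j\le x_n<s_{j+1}$ for some $j\le k$, and its reward is $u_j/N$. Either it covers
a gap of level greater than $j$, or all the gaps that it covers lie in one $j$-block.

In the first case, charge the reward to that gap. A gap of level $l\ge2$ is charged at
most $mu_{l-1}/N$ in all. By \eqref{eq:count}, these bounds add up to at most $2m/J$
over the gaps of any one level in a frame. The expected total reward of this kind is
therefore at most $(2mk/J)\,\nu/\Delta=mq\nu/\Delta$.

For the second case, define a family $\mathcal T_n$ of triples of all levels. An
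$l$-triple belongs to $\mathcal T_n$ if it begins with gap $n$ or later and its
$l$-block contains gap $n$. By Lemma \ref{lem:block}, the message covers a whole marked
$j$-triple in $\mathcal T_n$. Writing $|\gamma|$ for the number of gaps in a triple
$\gamma$, its reward is at most
\[
\frac1N\sum_{\gamma\in\mathcal T_n}|\gamma|\,
\mathbf 1\{n\text{ covers all of }\gamma\}\,\mathbf 1\{\gamma\text{ is marked}\}.
\]
The triples in $\mathcal T_n$ are disjoint. Indeed, if one lay inside another, gap $n$
would lie in the middle part of the larger one, which would then begin before gap $n$.

Whether message $n$ arrives in the window and covers all of $\gamma$ is decided by the
beginning of the closing gap of $\gamma$. The mark of $\gamma$ is independent of
everything up to that instant, including the shift. In expectation we may therefore
replace the last indicator by $q$. By disjointness, the remaining sum is at most the
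number of gaps covered by message $n$. Summing over $n$, the expected total reward of
the second kind is at most $(q/N)\,m\lambda\nu=mq\nu/\Delta$.

Lemma \ref{lem:dry} now gives \eqref{eq:lowstat}. Integrating over $\nu$ yields
$\E\alpha(t)\ge k\Delta/(2m)$ for $t\ge k\Delta$, and the bound on $C_m$ follows.
\end{proof}

This example depends on the direction of time. The gap that complements a long closing
gap comes before it, and the opening gaps after it in the same block are too short. For
renewal arrivals the two sides of a gap have the same law, a fact used in Case 3 of Lemma
\ref{lem:prophet}. What remains possible is that two rare gaps fall unusually close
together.

\begin{proposition}\label{prop:lowren}
For each perfect square $k\ge1$ there are a distribution $G$ supported on $k+1$ points, a
renewal arrival process with $\lambda/\mu\le(4k)^{k+1}$, and a number $\Delta>0$ such that
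$O_1\le257\Delta$, while every causal policy with $m$ cells has
\begin{equation}\label{eq:lowren}
\P(\alpha(t)<\nu)\le\frac{3m\nu}{2\sqrt k\,\Delta},\qquad0<\nu\le t .
\end{equation}
In particular, $C_m\ge\sqrt k\,O_1/(771m)$.
\end{proposition}
\begin{proof}
Put $\Gamma=2\sqrt k$, $J=\Gamma^2$ and $\epsilon=J^{-k-1}$. Let $y_0=1$ and
$y_j=J^jy_{j-1}$. A gap has level $j\in\{1,\dots,k\}$ with probability $J^{-j}$, and level
$0$ otherwise. A gap of level $j$ has length $y_j$. Note that $y_k\le J^k/\lambda$.

Put $s_j=2y_j$ for $1\le j\le k$, and $s_{k+1}=1/(\epsilon\lambda)>s_k$. Let $G$ equal $0$
below $s_1$, $\epsilon J^j$ on $[s_j,s_{j+1})$, and $1$ from $s_{k+1}$ on. Then
$\lambda/\mu\le1/\epsilon=(4k)^{k+1}$. Finally, put $\Delta=1/(\epsilon\Gamma\lambda)$.

\emph{An offline policy.} Starting from the first arrival after time $0$, group the gaps
into consecutive $j$-blocks of $d_j=J^j/\Gamma$ gaps each, for $1\le j\le k$. These
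partitions are nested. Mark a $j$-block if it contains at least two gaps of level $j$. Its
length is then at least $s_j$, and this happens with probability at least
\[
\binom{d_j}2J^{-2j}(1-J^{-j})^{d_j}\ge\frac1{8J}.
\]
Given the positions of the gaps of level $j$, the other gaps are independent, and each has
level $l>j$ with probability at most $2J^{-l}$. The enclosing $l$-block is thus marked with
conditional probability at most $(2d_lJ^{-l})^2/2=1/(2k)$.

Select the marked blocks that lie in no larger marked block, and serve the first message
of each throughout the block. Every block is selected with probability at least $1/(16J)$.
The message of a selected $j$-block is delivered with probability at least
$\epsilon J^j=\epsilon\Gamma d_j$. Let $Z$ be the sum of these bounds within a $k$-block.
Then $Z\le\epsilon\Gamma d_k\le1$ and
\[
\E Z\ge\frac{k\,\epsilon\Gamma d_k}{16J}=\frac{\epsilon\Gamma d_k}{64}.
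\]
Use the $k$-blocks as frames in Lemma \ref{lem:frames}. We have $p\ge\E Z/2$,
$\E Y=d_k/\lambda$ and
\[
\frac{\E Y^2}{2\,\E Y}\le\frac{\E Y+y_k}2\le\frac{J^k}\lambda\le\Delta .
\]
Hence $O_1\le257\Delta$.

\emph{Causal policies.} As before, we may assume $\nu\le s_{k+1}$. A message with reward
$\epsilon J^j$, $j\le k$, covers gaps of total length at least $2y_j$. So it covers a gap of
level above $j$, or two gaps of level $j$ and none higher, or at least $y_j/y_{j-1}=J^j$ gaps.
Its reward is therefore paid for if it makes the following charges to each gap that it
covers, $l$ being the level of that gap:
\begin{itemize}
\item $\epsilon J^{l-1}$, if $l\ge1$;
\item a further $\epsilon J^l$, if $l\ge1$ equals the highest level among the gaps that it
covered earlier;
\item a further $\epsilon$ in every case.
\end{itemize}
The level of a gap is independent of everything up to its beginning. The conditional means
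of the three charges are thus at most $\epsilon k/J$, $\epsilon$ and $\epsilon$. The expected
total reward is at most $3\epsilon m\lambda\nu$, and Lemma \ref{lem:dry} gives
\eqref{eq:lowren}. Integrating over $\nu$ yields $C_m\ge\sqrt k\,\Delta/(3m)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:modes}]
The upper bounds follow from Propositions \ref{prop:stat} and \ref{prop:ren}, since
$C_m\le C_1$. For the lower bounds, note that $C_m/O_m\ge C_m/O_1$. For large $\rho$, take the
largest admissible $k$ for which the bound on $\lambda/\mu$ in Proposition \ref{prop:lowstat}
or \ref{prop:lowren} is at most $\rho$. In both cases $k\ge L/c$, which gives Theorem
\ref{thm:main}. For Theorem \ref{thm:modes}, use Proposition \ref{prop:lowstat} with $k-1$ in
place of $k$. Poisson arrivals and bounded values of $\rho$ or $k$ are covered by
$C_m/O_m\ge1$.
\end{proof}

The examples also bear on the tail requirement $\P(\alpha>\nu)<\epsilon$ emphasized in
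\cite{KKZ}. Fix a tolerance $\epsilon\in(0,1)$ and the number of cells $m$, and take
$\nu=258\Delta/\epsilon$ in either example. By Markov's inequality, a bufferless offline policy
meets the requirement in time average. By \eqref{eq:lowstat} and \eqref{eq:lowren}, the
violation probability tends to $1$ as $k\to\infty$, uniformly over causal policies with $m$
cells.

\section{Summary and Future Work}

For a fixed number of cells and i.i.d.\ service times that are unknown until completion, we
found the order of the largest factor by which knowledge of the arrival times can reduce the
mean AoI. At traffic intensity at most $\rho$, it is $1$, $\sqrt{\log\rho/\log\log\rho}$ and
$\log\rho/\log\log\rho$ for Poisson, renewal and stationary arrivals respectively. In each
class, a bufferless policy with dynamic preemption attains this order. Resumption, processor
sharing and a fixed number of additional cells do not improve it.

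We did not optimize the constants, and our upper and lower bounds differ by a factor of order
$m^2$. The correct behavior when $m$ grows with $\rho$ remains open. So do matching upper
bounds for the tail of the AoI at small tolerances, and the case of dependent service times.

\end{document}
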